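\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\newcommand{\ol}{\overline}
\newcommand{\Sup}{\mathcal S}
\newcommand{\Supcl}{\mathcal S_{\rm cl}}
\newcommand{\supCRO}{\mathrm{supCRO}}
\DeclareMathOperator{\last}{last}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\dom}{dom}

\title{On the Computability of Supremal Relatively Observable\\ Sublanguages in Coordination Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Komenda, Masopust and van Schuppen constructed a conditionally controllable and conditionally observable sublanguage of a specification that contains the supremal conditionally controllable and conditionally strong relatively observable sublanguage. They assume that the local supervisors are nonconflicting and that their product has a controllable and relatively observable projection to the coordinator events. In this paper, we study regular, conditionally decomposable specifications without these assumptions. We prove that the supremal sublanguage itself is regular and computable if the specification is prefix-closed, if all coordinator events are observable, or if at most one subsystem has observable private events. This includes the supremal conditionally controllable sublanguage of a non-prefix-closed specification. In contrast, we give an instance with one unobservable coordinator event and two observable private events for which no recursive language satisfies the conclusion of their theorem. If conditional closedness, which is necessary for supervisors to exist, is also required, then the supremal sublanguage is regular and computable for all event sets, and its nonemptiness is 3EXPTIME-complete.
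\end{abstract}

\section{Introduction}
Coordination control was introduced in~\cite{KvS08} to apply supervisory control~\cite{RW89} to a modular discrete-event system without composing its subsystems. A coordinator follows the shared events, and supervisors are designed for the coordinator and for each subsystem combined with it. Sufficient conditions under which the supremal conditionally controllable sublanguage can be computed were given in~\cite{automatica,revisited,maxperm}. The general non-prefix-closed case is stated as an open problem in~\cite[Section~IV]{maxperm}. Later work~\cite{relaxed,distributed} adds a final supervisor on the coordinator events. Under complete observation, this gives the supremal sublanguage provided that the new supervisor does not conflict with the local ones~\cite[Theorem~3]{distributed}.

Relative observability~\cite{cai13,cai16} lies between normality and observability and is preserved by unions. It was brought into coordination control in~\cite{note}, see also~\cite{case}. Let $\Sup(K)$ denote the supremal conditionally controllable and conditionally strong relatively observable sublanguage of a specification $K$. The main theorem of~\cite{note} says that a product $M$ of local supervisors is conditionally controllable, is conditionally observable, and contains $\Sup(K)$. It assumes that the supervisors are nonconflicting and that the projection of $M$ to the coordinator events is controllable and relatively observable. It gives no language if an assumption fails, and it does not compute $\Sup(K)$.

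In this paper, we drop both assumptions. For a regular, conditionally decomposable specification and any number of subsystems, we prove the following.
\begin{enumerate}
\item The language $\Sup(K)$ is regular and computable if $K$ is prefix-closed or if the event sets have no \emph{fork} (Theorem~\ref{thm:exact}). A fork consists of an unobservable coordinator event and two subsystems with observable private events. Complete observation is a special case, which solves the problem of~\cite{maxperm}.
\item For all event sets, the supremal sublanguage that is in addition conditionally closed is regular and computable (Theorem~\ref{thm:exact}). Its nonemptiness is 3EXPTIME-complete when $K$ is given by generators of its projections (Theorem~\ref{thm:hard}).
\item One can always compute a conditionally controllable and conditionally observable language $M^\star\subseteq M$ that contains the language of item~2. It contains $\Sup(K)$ in the cases of item~1, and it equals $M$ under the assumptions of~\cite{note} (Theorem~\ref{thm:main}).
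\item There is an instance with a fork of three events in which no conditionally controllable and conditionally observable language between $\Sup(K)$ and $K$ is recursive (Theorem~\ref{thm:nonrec}).
\end{enumerate}
As in the coordination control problem of~\cite{note}, nonblockingness refers to each supervisor and its own plant. We do not claim that the resulting local closed loops are nonconflicting.

Repeating the local synthesis need not terminate (Example~\ref{ex:iter}). We therefore iterate on a finite table that assigns control decisions to summaries of the past. A similar idea was used for opacity by Dubreil, Darondeau and Marchand~\cite{DDM}. Refining a generator by state estimates is standard, and is applied to relative observability in~\cite{cai16}. The word fork is borrowed from distributed synthesis~\cite{FS}.

\section{Preliminaries}
We use the standard notions of supervisory control~\cite{CL08}. A \emph{generator} $G$ is a deterministic finite automaton with a partial transition function. It generates $L(G)$ and marks $L_m(G)$. The prefix closure of $N$ is $\ol N$, and $\parallel$ denotes the synchronous product. Languages $L_1$ and $L_2$ are \emph{nonconflicting} if $\ol{L_1\parallel L_2}=\ol{L_1}\parallel\ol{L_2}$. We write $\last(s)$ for the last event of a word $s$, with $\last(\varepsilon)=\varepsilon$.

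The sets of uncontrollable and of observable events are $\Sigma_u$ and $\Sigma_o$. Over any event set, $Q$ is the projection that erases unobservable events. Let $N\subseteq C\subseteq H$, with $H$ prefix-closed. With respect to $H$, the language $N$ is
\begin{itemize}
\item \emph{controllable} if $\ol N\Sigma_u\cap H\subseteq\ol N$;
\item \emph{$C$-observable} if $s\sigma\in\ol N$, $s'\in\ol C$, $s'\sigma\in H$, and $Q(s)=Q(s')$ imply $s'\sigma\in\ol N$, for every event $\sigma$;
\item \emph{observable} if it is $N$-observable;
\item \emph{normal} if $\ol N=Q^{-1}Q(\ol N)\cap H$.
\end{itemize}
This is the definition of relative observability used in~\cite{note}. The properties persist if $C$ or $H$ is decreased, as long as $N\subseteq C\subseteq H$. Normality implies $C$-observability, which implies observability. If all controllable events are observable, then controllability and observability together imply normality~\cite{CL08}. Directly from the definition, a $C$-observable language $N$ satisfies
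\begin{equation}\label{eq:last}
 r'\in\ol N,\quad r\in\ol C,\quad Q(r)=Q(r'),\quad \last(r)=\last(r')\quad\Longrightarrow\quad r\in\ol N .
\end{equation}

\section{Coordination Control Framework}\label{sec:framework}
Let $G_1,\dots,G_n$, $n\ge1$, be generators over $\Sigma_1,\dots,\Sigma_n$. Let $G_k$, the \emph{coordinator}, be a generator over a possibly empty set $\Sigma_k\subseteq\Sigma=\bigcup_i\Sigma_i$ that contains every event shared by two subsystems. Events outside $\Sigma_k$ are \emph{private}. The index $i$ ranges over $\{1,\dots,n\}$, and $j,l$ range over $J=\{1,\dots,n,k\}$. Put
\[
 E_i=\Sigma_i\cup\Sigma_k,\qquad H_i=L(G_i\parallel G_k),\qquad E_k=\Sigma_k,\qquad H_k=L(G_k),
\]
and let $H_j^m$ be the corresponding marked languages. Let $P_j$ be the projection to $E_j^*$; thus our $P_i$ is the $P_{i+k}$ of~\cite{note}. For $N\subseteq\Sigma^*$, we abbreviate $N_j=P_j(N)$. The language $N$ is \emph{conditionally decomposable} if $N=N_1\parallel\dots\parallel N_n$. Every product of languages over $E_1,\dots,E_n$ has this property.

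An \emph{instance} consists of these generators and event sets, and of a regular, conditionally decomposable specification $K\subseteq L_m(G_1\parallel\dots\parallel G_n\parallel G_k)$. The specification and the computed sublanguages are represented by generators of their projections to $E_j^*$, $j\in J$. In~\cite{note}, $n=2$ and $\ol K$ is conditionally decomposable too. We call such instances \emph{standard}. Our algorithms work for all instances, and our lower bounds hold for standard ones.

A language $N\subseteq K$ is \emph{conditionally controllable} (\emph{conditionally observable}) if $N_k$ is controllable (observable) with respect to $H_k$ and each $N_i$ is controllable (observable) with respect to $L(G_i)\parallel\ol{N_k}$. It is \emph{conditionally closed} if $N_k=\ol{N_k}\cap H_k^m$ and $N_i=\ol{N_i}\cap(L_m(G_i)\parallel N_k)$ for each $i$. For $N\neq\emptyset$, these three properties hold if and only if there are nonblocking supervisors $S_k$ for $G_k$ and $S_i$ for $G_i\parallel(S_k/G_k)$ with marked closed-loop languages $N_k$ and $N_i$. This is the basic existence theorem~\cite{CL08} applied to each index, cf.~\cite[Theorem~13]{maxperm}.

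The language $N$ is \emph{conditionally strong $K$-observable}~\cite{note} if each $N_j$ is $K_j$-observable with respect to $H_j$. This implies conditional observability.

\begin{defn}
A language $N\subseteq K$ is \emph{admissible} (for $K$) if it is conditionally controllable and conditionally strong $K$-observable. The union of all admissible languages is $\Sup(K)$. The union of all conditionally closed admissible languages is $\Supcl(K)$.
\end{defn}

By Lemma~\ref{lem:local}, both unions are admissible and $\Supcl(K)$ is conditionally closed. The language $\Sup(K)$ is denoted by $\sup\mathrm{cCSRO}$ in~\cite{note}. If nonempty, $\Supcl(K)$ is the largest admissible language that supervisors can achieve.

Let $\supCRO(C,H)$ be the supremal sublanguage of $C\cap H$ that is controllable and $(C\cap H)$-observable with respect to $H$. Define
\begin{equation}\label{eq:M}
\begin{gathered}
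 \supCRO_k=\supCRO(K_k,H_k),\qquad
 \supCRO_i=\supCRO\bigl(K_i,\,L(G_i)\parallel\ol{\supCRO_k}\bigr),\\
 M=\supCRO_1\parallel\dots\parallel\supCRO_n .
\end{gathered}
\end{equation}

\begin{thm}[{\cite[Theorem~10]{note}}]\label{thm:old}
In a standard instance, let $\supCRO_1$ and $\supCRO_2$ be nonconflicting. Let $P_k(M)$ be controllable and $P_k(C)$-observable with respect to $H_k$, for some $C$ with $M\subseteq C\subseteq L(G_1\parallel G_2\parallel G_k)$. Then $M$ is conditionally controllable and conditionally observable, and it contains $\Sup(K)$.
\end{thm}

If $M$ lacks these properties, one may try to repeat~\eqref{eq:M} with $M$ in place of $K$. This fails even under complete observation.

\begin{exmp}\label{ex:iter}
Let $\Sigma_k=\{a,e,f\}$, and let $G_1$ and $G_2$ be trim generators marking
\[
 a^*\cup a^*b_1\{p_1e,\,q_1af\}\qquad\text{and}\qquad a^*\cup a^*b_2\{p_2e,\,q_2f\}.
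\]
All events are observable, and only $p_1,q_1,p_2,q_2$ are uncontrollable. Let $G_k=P_k(G_1)\parallel P_k(G_2)$ and $K=L_m(G_1\parallel G_2)$, and let $N\subseteq K$ be conditionally controllable. If $a^me\in N_k$, then the second subsystem forces $a^mf\in N_k$. If $a^mf\in N_k$, then the first forces $m\ge1$ and $a^{m-1}e\in N_k$. Hence $\Sup(K)=a^*$. However, each repetition of~\eqref{eq:M} removes only finitely many words from each projection, so $a^*$ is never reached. A final supervisor on $\Sigma_k$ changes nothing, because all coordinator events are controllable.
\end{exmp}

\section{Computation of Supremal Sublanguages}\label{sec:comp}
Two notions describe the scope of our construction.

\begin{defn}
An instance has a \emph{fork} if $\Sigma_k\not\subseteq\Sigma_o$ and at least two subsystems have an observable private event. A language $N\subseteq K$ has \emph{observable marking} if
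$N_k=\ol{N_k}\cap K_k\cap Q^{-1}Q(N_k)$.
\end{defn}

Prefix-closed languages and conditionally closed languages have observable marking, since they satisfy $N_k=\ol{N_k}\cap K_k$. The definition of relative observability in~\cite{cai16} has a second clause, which is omitted in~\cite{note}. For $N_k$ it reads $Q^{-1}Q(N_k)\cap\ol{K_k}\cap H_k^m=N_k$, and it also implies observable marking.

We now describe sublanguages by their control decisions. Assume $K\ne\emptyset$, as otherwise all our procedures return $\emptyset$. Let $\Delta=\Sigma_k\cap\Sigma_o$, and let $W$ be the projection to $\Delta^*$. Fix a complete deterministic automaton $B$ over $\Sigma_k$ whose state after $t$ determines $\last(t)$. By default, $B$ has $|\Sigma_k|+1$ states. We call $B$ \emph{fine} if its state also determines
\[
 \sig(t)=\{(l,\last(r)) \mid l\in J,\ r\in K_l,\ P_k(r)=t\}.
\]
A fine automaton can be computed, because the words $t$ for which $\sig(t)$ contains a given pair form the projection of a regular language.

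For $s\in\ol{K_j}$, let $x_j(s)$ consist of three states: that of a trim generator of $K_j$ after $s$, that of the generator of $H_j$ and $H_j^m$ after $s$, and that of $B$ after $P_k(s)$. Put
\[
 Y_j(s)=\{x_j(s')\mid s'\in\ol{K_j},\ Q(s')=Q(s)\},\qquad z_j(s)=(j,x_j(s),Y_j(s)).
\]
Let $Z$ be the finite set of all triples $z_j(s)$. By the usual subset construction, $z_j(s)$ and $\sigma$ determine whether $s\sigma\in\ol{K_j}$ and, if so, $z_j(s\sigma)$. A word of $\ol{K_j}$ is always considered together with its index $j$.

Let $D$ be the finite set of \emph{decisions} $(j,Y,\sigma)$, where $Y$ is a value of $Y_j$ and $\sigma\in E_j$. A \emph{policy} is a map $\pi:\Delta^*\to2^D$. Policies are ordered by pointwise inclusion. An event $\sigma$ is \emph{enabled} after $s\in\ol{K_j}$ if $(j,Y_j(s),\sigma)\in\pi(W(s))$. This depends on $s$ only through $Q(s)$. A word $v$ is enabled after $s$ if $sv\in\ol{K_j}$ and each event of $v$ is enabled after the prefix of $sv$ that precedes it. Let $R_j$ be the set of words of $\ol{K_j}$ enabled after $\varepsilon$.

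A word $s\in\ol{K_j}$ is \emph{matched} if $s\in K_j$ and $P_k(s)\in P_k(R_l\cap K_l)$ for every $l\ne j$. Let $N_j(\pi)$ be the set of matched words of $R_j$. For every $j$, we have $P_k(N_j(\pi))=\bigcap_l P_k(R_l\cap K_l)$. By Lemma~\ref{lem:local}(3),
\[
 N(\pi)=N_1(\pi)\parallel\dots\parallel N_n(\pi)
\]
is a conditionally decomposable sublanguage of $K$ with projections $N_j(\pi)$.

A word $s\in\ol{K_j}$ is \emph{good} if
\begin{itemize}
\item[(G1)] every $\sigma\in\Sigma_u$ with $s\sigma\in H_j$ is enabled after $s$, and
\item[(G2)] $sv$ is matched for some word $v$ enabled after $s$.
\end{itemize}
The construction has a second version, the \emph{closed mode}, in which a good word must also satisfy
\begin{itemize}
\item[(G3)] if $s\in H_j^m$, then $s$ is matched.
\end{itemize}

\begin{defn}\label{def:F}
For a policy $\pi$ and $w\in\Delta^*$, let $F(\pi)(w)$ be the set of decisions $(j,Y,\sigma)$ such that every $s\in\ol{K_j}$ with $W(s)=w$, $Y_j(s)=Y$, and $s\sigma\in H_j$ satisfies the following:
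\begin{itemize}
\item[(F1)] $s\sigma$ belongs to $\ol{K_j}$ and is good;
\item[(F2)] if $s=s_1\tau$ with $\tau$ unobservable, then $\tau$ is enabled after $s_1$.
\end{itemize}
The policy $\pi$ is \emph{valid} if $\pi\subseteq F(\pi)$ and $\varepsilon$ is good for every index $j$.
\end{defn}

The range of $s$ in this definition does not depend on $\pi$. A larger policy has more enabled, matched, and good words. Hence $F(\pi)$ and $N(\pi)$ are monotone in $\pi$, in both modes.

\begin{prop}\label{prop:sound}
If $\pi$ is valid, then $N(\pi)$ is admissible. In the closed mode, it is also conditionally closed.
\end{prop}
\begin{proof}
Every word of $R_j$ is good. This holds for $\varepsilon$ by validity, and for the other words by (F1) applied to their last decision. By (G2), $R_j=\ol{N_j(\pi)}$. By (G1) and (F1), $R_j$ is controllable with respect to $H_j$. In the closed mode, (G3) gives $R_j\cap H_j^m=N_j(\pi)$. In view of Lemma~\ref{lem:local}, it remains to prove $K_j$-observability. As enabling depends only on the observation, it suffices to show that
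\[
 s\in\ol{K_j},\quad Q(s)\in Q(R_j),\quad s\sigma\in H_j,\quad \sigma\text{ enabled after }s
 \quad\Longrightarrow\quad s\sigma\in R_j .
\]
We use induction on $|s|$. By (F1), $s\sigma\in\ol{K_j}$, so we only need $s\in R_j$. This is clear for $s=\varepsilon$. Let $s=s_1\tau$. If $\tau$ is unobservable, then it is enabled after $s_1$ by (F2). If $\tau$ is observable, then $Q(s)\in Q(R_j)$ gives a word $r\tau\in R_j$ with $Q(r)=Q(s_1)$, and again $\tau$ is enabled after $s_1$. In both cases, the induction hypothesis applied to $s_1$ and $\tau$ gives $s\in R_j$.
\end{proof}

A policy treats two local observations alike if they have the same estimate and the same projection to $\Delta^*$. The next result gives conditions under which this loses nothing.

\begin{prop}\label{prop:complete}
Let $N\neq\emptyset$ be admissible, and assume one of the following:
\begin{itemize}
\item[(a)] $N$ has observable marking;
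\item[(b)] $\Sigma_k\subseteq\Sigma_o$;
\item[(c)] at most one subsystem has an observable private event, and $B$ is fine.
\end{itemize}
Then $N\subseteq N(\pi)$ for a valid policy $\pi$. If $N$ is conditionally closed, then this holds in the closed mode too.
\end{prop}
\begin{proof}
Define $\pi(w)=\{(j,Y_j(s),\sigma)\mid j\in J,\ s\sigma\in\ol{N_j},\ W(s)=w\}$. Then $\ol{N_j}\subseteq R_j$ for all $j$. Hence $N_k\subseteq P_k(R_l\cap K_l)$ for all $l$, every word of $N_j$ is matched, and $N\subseteq N(\pi)$. By Lemma~\ref{lem:local}, every word of $\ol{N_j}$ is good, and in particular so is $\varepsilon$.

Let $(j,Y,\sigma)\in\pi(w)$ arise from $s_0\sigma\in\ol{N_j}$, and let $s$ be as in Definition~\ref{def:F}. We verify (F2) and then (F1).

Suppose that $s=s_1\tau$ with $\tau$ unobservable. Then $x_j(s_1)\in Y_j(s_1)=Y=Y_j(s_0)$, so some $s_1'\in\ol{K_j}$ has $Q(s_1')=Q(s_0)$ and $x_j(s_1')=x_j(s_1)$. Thus $s_1'\tau\in\ol{K_j}$ and $s_1'\tau\sigma\in H_j$. By $K_j$-observability, $s_1'\tau\sigma\in\ol{N_j}$. Hence $s_1'\tau\in\ol{N_j}$ and $(j,Y,\tau)\in\pi(w)$, which is (F2).

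For (F1), choose in the same way $s'\in\ol{K_j}$ with $Q(s')=Q(s_0)$ and $x_j(s')=x_j(s)$. If $E_j$ has no observable private event, then $Q(s)=w=Q(s_0)$, and we choose $s'=s$. The words $s$ and $s'$ have the same values of $z_j$ and $W$. They therefore have the same continuations in $K_j$, $H_j$, and $H_j^m$, and the same events are enabled along them. By $K_j$-observability, $s'\sigma\in\ol{N_j}$. It follows that $s\sigma\in\ol{K_j}$ and that $s\sigma$ inherits (G1) from $s'\sigma$.

Choose $v$ with $s'\sigma v\in N_j$. If $N$ is conditionally closed and $s\sigma\in H_j^m$, we take $v=\varepsilon$, which is possible by Lemma~\ref{lem:local}(2). The word $v$ is enabled after $s\sigma$, and $s\sigma v\in K_j$. Both (G2) and (G3) follow once we show that $s\sigma v$ is matched. Put $t=P_k(s\sigma v)\in K_k$ and $t'=P_k(s'\sigma v)\in N_k$. Then $Q(t)=Q(t')$, and $t$ and $t'$ lead $B$ to the same state.

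In case (a), \eqref{eq:last} gives $t\in\ol{N_k}$, and observable marking gives $t\in N_k$. In case (b), $t=t'\in N_k$. In case (c), again $t=t'\in N_k$ if $E_j$ has no observable private event. In all these situations $s\sigma v$ is matched.

There remains case (c) where $E_j$ has an observable private event. Let $l\ne j$, so that $E_l$ has none. Take $r'\in N_l$ with $P_k(r')=t'$. Since $\sig(t)=\sig(t')$, there is $r\in K_l$ with $P_k(r)=t$ and $\last(r)=\last(r')$. Moreover, $Q(r)=Q(t)=Q(t')=Q(r')$. By~\eqref{eq:last}, $r\in\ol{N_l}\subseteq R_l$. Thus $t\in P_k(R_l\cap K_l)$, as required.
\end{proof}

Our \emph{procedure} computes the largest policy $\pi^\star$ with $\pi^\star\subseteq F(\pi^\star)$, using Lemma~\ref{lem:fix}. It returns $N(\pi^\star)$ if $\pi^\star$ is valid, and $\emptyset$ otherwise. If some policy $\pi$ is valid, then $\pi\subseteq\pi^\star$, and by monotonicity $\pi^\star$ is valid and $N(\pi)\subseteq N(\pi^\star)$. Thus the output is regular, conditionally decomposable, and admissible, and it contains every language covered by Proposition~\ref{prop:complete} in the chosen mode.

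\begin{thm}\label{thm:exact}
For every instance, the following holds.
\begin{enumerate}
\item The language $\Supcl(K)$ is regular, conditionally decomposable, and computable in triply exponential time.
\item If $K$ is prefix-closed or the instance has no fork, then $\Sup(K)$ is regular, conditionally decomposable, and computable.
\end{enumerate}
\end{thm}
\begin{proof}
(1) Run the procedure in the closed mode. The output is contained in $\Supcl(K)$ by Proposition~\ref{prop:sound}, and it contains $\Supcl(K)$ by Proposition~\ref{prop:complete}(a). With the default automaton $B$, each $x_j$ takes at most $h$ values, where $h$ is polynomial in the size of the instance. Hence $|Z|\le(n+1)h2^h$, and Lemma~\ref{lem:fix} gives the time bound.

(2) Run the procedure in the ordinary mode with a fine $B$. The output is contained in $\Sup(K)$. If $K$ is prefix-closed, then the closure of an admissible language is admissible. So $\Sup(K)$ is prefix-closed and Proposition~\ref{prop:complete}(a) applies to it. If there is no fork, then (b) or (c) applies.
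\end{proof}

In~\cite{relaxed,distributed}, a language $N$ is \emph{relaxed conditionally controllable} if each $N_i$ is controllable with respect to $H_i$, with no condition on $N_k$.

\begin{cor}
For every instance, the supremal conditionally controllable sublanguage of $K$ is regular and computable in exponential time. So is the supremal relaxed conditionally controllable sublanguage.
\end{cor}
\begin{proof}
Declare all events observable. Relative observability is then automatic, so the first language is $\Sup(K)$. Proposition~\ref{prop:complete}(b) applies with the default $B$. The sets $Y_j(s)$ are singletons, so $|Z|\le(n+1)h$, and Lemma~\ref{lem:fix} gives the bound. For the relaxed version, delete $k$ from $J$. The proofs of Proposition~\ref{prop:sound}, Proposition~\ref{prop:complete}(b), and Lemma~\ref{lem:fix} treat all indices alike and use controllability only with respect to $H_j$, so they apply unchanged.
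\end{proof}

We can now state the extension of Theorem~\ref{thm:old}, which is our main result.

\begin{thm}\label{thm:main}
For every instance, with $M$ as in~\eqref{eq:M}, one can compute a regular, conditionally decomposable language $M^\star\subseteq M\subseteq K$ that is conditionally controllable and conditionally observable. It contains every admissible language with observable marking, and in particular $\Supcl(K)$. It contains $\Sup(K)$ in each of the following cases:
\begin{enumerate}
\item $M$ is conditionally controllable and conditionally observable, as under the assumptions of Theorem~\ref{thm:old}; in this case $M^\star=M$;
\item $K$ is prefix-closed;
\item the instance has no fork.
\end{enumerate}
\end{thm}
\begin{proof}
The language $\supCRO(C,H)$ is $\Sup(C\cap H)$ for the instance with $n=1$, $\Sigma_k=\emptyset$, and a plant that generates and marks $H$. By Theorem~\ref{thm:exact}, $M$ is therefore regular and computable. It is conditionally decomposable, and $M\subseteq K_1\parallel\dots\parallel K_n=K$. Let $M^\star$ be the output of the procedure for the specification $M$, in the ordinary mode and with a fine $B$. Then $M^\star$ is admissible for $M$, hence conditionally controllable and conditionally observable.

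Let $N$ be admissible for $K$. As in~\cite{note}, we have $N\subseteq M$. Indeed, $N_k\subseteq\supCRO_k$, so $N_i\subseteq K_i\cap(L(G_i)\parallel\ol{\supCRO_k})$. By Lemma~\ref{lem:local}, $N_i$ is controllable and $K_i$-observable with respect to $H_i$. These properties persist for the smaller languages used in~\eqref{eq:M}, so $N_i\subseteq\supCRO_i$.

Since $N_j\subseteq M_j\subseteq K_j$, the language $N$ is admissible for $M$. If it has observable marking relative to $K$, then it has observable marking relative to $M$, and Proposition~\ref{prop:complete}(a) gives $N\subseteq M^\star$. This covers $\Supcl(K)$, and it covers $\Sup(K)$ in case~2. Case~3 follows from parts (b) and (c).

In case~1, Lemma~\ref{lem:local} shows that each $M_j$ is controllable and $M_j$-observable with respect to $H_j$. Thus $M$ is admissible for itself, and it trivially has observable marking relative to itself. Hence $M^\star=M\supseteq\Sup(K)$.
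\end{proof}

Like $M$, the language $M^\star$ need not be conditionally closed; Theorem~\ref{thm:exact}(1) provides a language that is. Nonconflicting projections cannot be added to the conclusions. For example, let the plants be trim generators of $\{p_1e,q_1f\}$ and $\{p_2e,q_2f\}$, with $\Sigma_k=\{e,f\}$, $G_k=P_k(G_1)\parallel P_k(G_2)$, and all events controllable and observable. For $K=L_m(G_1\parallel G_2)$ we have $\Supcl(K)=K$, and its projections conflict after $p_1q_2$.

\section{Lower Bounds}\label{sec:lower}
We first show that a fork can make the conclusion of Theorem~\ref{thm:old} unattainable. The proof uses Conway's arithmetic form of counter machines~\cite{conway}. It represents a relation by two projections of a regular language, a classical device that was recently applied to observation consistency in~\cite{miao}.

\begin{thm}\label{thm:nonrec}
There is a standard instance with $G_k=P_k(G_1)\parallel P_k(G_2)$, a single unobservable event, and a single private event in each subsystem, in which no conditionally controllable and conditionally observable language $N$ with $\Sup(K)\subseteq N\subseteq K$ is recursive.
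\end{thm}
\begin{proof}
Take a two-counter machine for which the set of configurations that lead to halting is not recursive~\cite{minsky}. Assign distinct primes $p_q\ge5$ to its states, and encode a configuration $(q,x,y)$ by $p_q2^x3^y$. Consider an integer $m\ge1$ divisible by exactly one $p_q$, where $q$ is not halting. Define $g(m)$ by executing the instruction of $q$: test divisibility by $2$ or $3$, multiply or divide accordingly, and replace one factor $p_q$ by the prime of the next state. Put $d=6\prod_qp_q$. Then $\dom g$ is a union of residue classes modulo $d$, and on each of them $g$ is multiplication by a positive rational number. The set
\[
 I=\{m\ge1\mid \text{all iterates } g(m),\,g(g(m)),\dots\text{ are defined}\}
\]
is not recursive, and $g(I)\subseteq I$.

Let $\Sigma_k=\{u,c,e,f,\#,\$\}$ and $\Sigma_i=\Sigma_k\cup\{a_i\}$. Only $u$ is unobservable, and only $c$ and $\#$ are controllable. For $m=r+dx\in\dom g$ with $1\le r\le d$, put
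\[
 w_m=a_1^{r}u^{g(r)}\bigl(a_1^{d}u^{g(r+d)-g(r)}\bigr)^x .
\]
These words form a regular language, $Q(w_m)=a_1^m$, and $P_k(w_m)=u^{g(m)}$. For $X\subseteq\dom g$, let
\begin{align*}
 V_0&=u^*c\{e,f\}\$,\\
 V_1(X)&=\{(ua_1)^mce,\ w_mcf,\ u^mcf\mid m\in X\},\\
 V_2(X)&=\{(ua_2)^mce,\ (ua_2)^mcf\mid m\in X\}.
\end{align*}
Let $O_i$ consist of the prefixes of words of $V_0\cup V_i(\dom g)$ that do not contain $c$. Put $T_i(X)=O_i\cup V_0\cup V_i(X)$. The languages $T_i=T_i(\dom g)$ are regular. Let $G_i$ generate the prefix closure of $\ol{T_i}\#\$$ and mark $T_i\cup\ol{T_i}\#$, and let $K=L_m(G_1\parallel G_2)$.

Since $P_k(\ol{T_1})=P_k(\ol{T_2})=\ol{V_0}$, we have $H_i=L(G_i)$. Every word of $\ol{T_1}\parallel\ol{T_2}$ is completed to a word of $K$ by $\#$. Hence $\ol K=\ol{T_1}\{\varepsilon,\#\}\parallel\ol{T_2}\{\varepsilon,\#\}$, and the instance is standard.

Let $N^I=T_1(I)\parallel T_2(I)\subseteq K$. As $g(I)\subseteq I$, both factors have the projection
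\[
 N^I_k=u^*\cup V_0\cup\{u^mce,\ u^mcf\mid m\in I\},
\]
so $N_i^I=T_i(I)$. The closure of $N^I_k$ consists of the words of $H_k$ without $\#$. The closure of $N^I_i$ consists of the words of $H_i$ without $\#$ in which $c$, if present, follows an observation $a_i^m$ with $m\in I\cup\{0\}$. These languages are controllable and normal with respect to $H_k$ and $H_i$. Thus $N^I\subseteq\Sup(K)$.

Now let $N$ be as in the statement, and put $X=\{m\ge1\mid u^mce\in N_k\}$. We have just shown that $I\subseteq X$. By Lemma~\ref{lem:local}, $N_i$ is controllable and observable with respect to $H_i$. In the plant, $\#$ is followed by the uncontrollable event $\$$, which $K$ forbids there. Hence $N_i\subseteq T_i$.

Let $m\in X$. The only word that $T_1$ can contain with projection $u^mce$ is $(ua_1)^mce$. So this word is in $N_1$ and $m\in\dom g$. Controllability gives $w_m\in\ol{N_1}$. Observability then gives $w_mc\in\ol{N_1}$, and controllability gives $w_mcf\in\ol{N_1}$. This word has no proper extension in $T_1$, so it belongs to $N_1$, and $u^{g(m)}cf\in N_k$. By the same reasoning in the second subsystem, $(ua_2)^{g(m)}cf\in N_2$, then $(ua_2)^{g(m)}ce\in\ol{N_2}$, and finally $(ua_2)^{g(m)}ce\in N_2$. Thus $g(m)\in X$.

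It follows that $X\subseteq I$, so $X=I$. Therefore $m\in I$ if and only if $N$ meets the finite set $\{(ua_1)^mce\}\parallel\{(ua_2)^mce\}$, and $N$ is not recursive.
\end{proof}

We next show that three exponentials are needed in Theorem~\ref{thm:exact}(1). Consider the following game, given by alphabets $\Gamma$ and $\Lambda$ and a complete deterministic automaton $\mathcal D$ over $(\{0,1\}\times\Gamma)\times\Lambda^3$. In each round, the environment chooses a bit and the controller answers with a letter of $\Gamma$. A nonempty finite play $w$ is \emph{safe} if
\[
 \forall\alpha\in\Lambda^{|w|}\ \ \exists\beta\in\Lambda^{|w|}\ \ \forall\gamma\in\Lambda^{|w|}:\quad \mathcal D\text{ accepts }(w,\alpha,\beta,\gamma).
\]
The controller \emph{wins} if it has a strategy under which all nonempty finite plays are safe. Deciding this is 3EXPTIME-hard by Lemma~\ref{lem:game}.

\begin{thm}\label{thm:hard}
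Deciding whether $\Supcl(K)\ne\emptyset$ is 3EXPTIME-complete. Hardness holds for standard instances.
\end{thm}
\begin{proof}
Membership follows from Theorem~\ref{thm:exact}. For hardness, we turn a game into an instance. The coordinator events are $\nu_0,\nu_1,\#$, and the letters of $\Gamma$ and $\Lambda$. The private events of $G_1$ are $b$, $\bot$, the pairs in $\Lambda^2$, and a copy $\hat c$ of each $c\in\Lambda$. The controllable events are $b$ and the letters of $\Gamma$. The unobservable events are the letters of $\Lambda$ and their copies. Put
\[
 T=\{\nu_e\,g\,a\,(a,a')\,\hat c\mid e\in\{0,1\},\ g\in\Gamma,\ a,a',c\in\Lambda\},\qquad K=T^*\cup T^+b\# .
\]
A word $s\in T^+$ encodes a tuple $(w,\alpha,\beta,\gamma)$. Its projections $Q(s)$, $P_k(s)$, and $W(s)$ encode $(w,\alpha,\beta)$, $(w,\alpha)$, and $w$, respectively. Let $G_1$ mark $K$ and generate
\[
 \ol K\cup\{sb\bot\mid s\in T^+\text{ encodes a tuple rejected by }\mathcal D\}.
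\]
Let $\Sigma_2=\Sigma_k$, and let $G_2=G_k$ be a trim generator of $K_k=P_k(T)^*\cup P_k(T)^+\#$. This is a standard instance, constructible in polynomial time.

Suppose that the controller has a winning strategy. Let $L_j$ consist of the words of $H_j$ in which the letters of $\Gamma$ follow the strategy and $b$ occurs only after a triple $(w,\alpha,\beta)$ that $\mathcal D$ accepts with every $\gamma$. Each $L_j$ is controllable and normal. Since $\bot$ cannot occur and every round can be completed, $L_j$ is the closure of $L_j\cap K_j=L_j\cap H_j^m$. Safety gives $P_k(L_1\cap K)=L_k\cap K_k$, because for every $(w,\alpha)$ that arises, some $\beta$ permits $b$ and hence $\#$. By Lemma~\ref{lem:local}, $L_1\cap K$ is a nonempty, conditionally closed, admissible language.

Conversely, let $N\ne\emptyset$ be admissible. All controllable events are observable, so each $N_j$ is normal with respect to $H_j$. The controller can keep the play in $Q(\ol{N_k})$. Indeed, let $t\in P_k(T)^*\cap\ol{N_k}$ encode the play so far, and let $e$ be the next bit. Then $t\nu_e\in\ol{N_k}\setminus K_k$, so $t\nu_ega\in\ol{N_k}$ for some $g$ and $a$, and the controller answers $g$.

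Let $w$ be a nonempty play obtained in this way, and fix $\alpha$. By normality, the word $t$ encoding $(w,\alpha)$ is in $\ol{N_k}$, and by controllability so is $t\#$. Hence $sb\#\in\ol{N_1}$ for some $s$ encoding a tuple $(w,\alpha,\beta,\gamma_0)$. If $s'$ encodes $(w,\alpha,\beta,\gamma)$ for any $\gamma$, then $s'b\in\ol{N_1}$ by normality. Controllability gives $s'b\bot\notin H_1$, so $\mathcal D$ accepts the tuple. Thus $w$ is safe.
\end{proof}

\section{Auxiliary Results}
We now prove the three lemmas used above. The first collects elementary facts, versions of which appear in~\cite{revisited,relaxed}.

\begin{lem}\label{lem:local}
Let $N\subseteq K$.
\begin{enumerate}
\item $N$ is conditionally controllable (conditionally observable) if and only if each $N_j$ is controllable (observable) with respect to $H_j$.
\item $N$ is conditionally closed if and only if $N_j=\ol{N_j}\cap H_j^m$ for each $j$.
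\item If languages $L_j\subseteq K_j$ satisfy $P_k(L_j)=L_k$ for all $j$, then $L_1\parallel\dots\parallel L_n$ is a sublanguage of $K$ with projections $L_j$.
\end{enumerate}
In particular, admissibility and conditional closedness are preserved by unions.
\end{lem}
\begin{proof}
(1) Sufficiency follows from $L(G_i)\parallel\ol{N_k}\subseteq H_i$. For necessity, let $s\in\ol{N_i}$ and $s\sigma\in H_i$. In the case of controllability, assume $\sigma\in\Sigma_u$. In the case of observability, assume $s'\sigma\in\ol{N_i}$ with $Q(s')=Q(s)$. Then $P_k(s\sigma)\in\ol{N_k}$. This is trivial if $\sigma$ is private, and otherwise it follows from the corresponding property of $N_k$. So $s\sigma\in L(G_i)\parallel\ol{N_k}$, and the conditional property gives $s\sigma\in\ol{N_i}$.

(2) Both sides include $N_k=\ol{N_k}\cap H_k^m$. Given this, a word $s\in\ol{N_i}$ has $P_k(s)\in N_k$ if and only if $P_k(s)\in H_k^m$.

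(3) The product is contained in $K$ by conditional decomposability. Distinct sets $E_i$ intersect in $\Sigma_k$, so words $s_i\in E_i^*$ with a common projection to $\Sigma_k^*$ can be interleaved. Thus every word of $L_j$ is the projection of a word of the product.

The last claim holds because projection and closure commute with unions, and $H_j$, $H_j^m$, and $K_j$ do not depend on $N$.
\end{proof}

\begin{lem}\label{lem:fix}
In either mode, there is a largest policy $\pi^\star$ with $\pi^\star\subseteq F(\pi^\star)$. One can decide whether it is valid and compute generators of the languages $N_j(\pi^\star)$. The time needed is polynomial in the size of the instance, the size of $B$, and $2^{|Z|2^{|Z|}}$. If $\Sigma_k\subseteq\Sigma_o$, the last quantity can be replaced by $2^{|Z|}$.
\end{lem}
\begin{proof}
\emph{Records.} For a policy $\pi$ and $t\in\Sigma_k^*$, let
\[
 U_\pi(t)=\{z_l(r)\mid l\in J,\ r\in R_l,\ P_k(r)=t,\ \last(r)\in\Sigma_k\cup\{\varepsilon\}\}.
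\]
The words of $R_l$ with projection $t$ are exactly the words $rv$, where $r$ is as in this formula and $v$ is a word of private events enabled after $r$. All decisions along $v$, and the decision on the next event, are read from $\pi(Q(t))$. Hence $U_\pi(t)$ and $\pi(Q(t))$ determine, by reachability in $Z$, whether $t\in P_k(R_l\cap K_l)$. They also determine $U_\pi(t\sigma)$ for every $\sigma\in\Sigma_k$.

The \emph{record} of $s\in\ol{K_j}$ is $(z_j(s),U_\pi(P_k(s)))\in Z\times2^Z$. By the above, the record of $s$ and the set $\pi(W(s))$ determine whether $s$ is matched, which events are enabled after $s$, and the record of every $s\sigma\in\ol{K_j}$.

\emph{Summaries.} The \emph{summary} $p_\pi(w)$ is the set of records of all $s\in\ol{K_j}$, $j\in J$, with $W(s)=w$ and $\last(s)\in\Delta\cup\{\varepsilon\}$. Every word with $W(s)=w$ is such a word followed by events outside $\Delta$. So $p_\pi(w)$ and $\pi(w)$ determine the records of all these words and of their extensions by one event. This gives a computable map $\delta$ such that
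\[
 p_\pi(\varepsilon)=p^0,\qquad p_\pi(wa)=\delta(p_\pi(w),\pi(w),a)\quad(a\in\Delta),
\]
where $p^0$ and $\delta$ do not depend on $\pi$. In particular, $p_\pi(w)$ depends only on the values of $\pi$ at proper prefixes of $w$.

Let $\mathcal P$ be the set of all subsets of $Z\times2^Z$. If $\Sigma_k\subseteq\Sigma_o$, we keep only the subsets whose records share their second component, and then $|\mathcal P|\le4^{|Z|}$. In both cases $\mathcal P$ contains $p^0$ and is closed under $\delta$.

\emph{Tables.} A \emph{table} is a map $\lambda:\mathcal P\to2^D$. A policy $\pi$ \emph{follows $\lambda$ from $w$} if $\pi(w')=\lambda(p_\pi(w'))$ for all $w'\in w\Delta^*$. Any values outside $w\Delta^*$ extend uniquely to such a policy, by recursion on the length.

Form a graph with vertices $(\xi,p)\in(Z\times2^Z)\times\mathcal P$. For each event $\sigma$ that extends the first component of $\xi$ within $\ol{K_j}$, there is a $\sigma$-edge to $(\xi',p')$. Here $\xi'$ is the successor record under the decisions $\lambda(p)$, and $p'$ is $\delta(p,\lambda(p),\sigma)$ if $\sigma\in\Delta$ and $p$ otherwise. Enabled events and matched vertices are also determined by $\lambda(p)$.

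Suppose that $\pi$ follows $\lambda$ from $w$, and let $p=p_\pi(w)$. Associate with each $s$ such that $W(s)\in w\Delta^*$ the vertex formed by its record and $p_\pi(W(s))$. The words with $W(s)=w$ give exactly the vertices reachable from $p\times\{p\}$ by edges with labels outside $\Delta$. Conditions (G1) and (G3) can be read from a vertex, (F2) can be read from an edge, and (G2) asks for a path of enabled edges to a matched vertex. These tests compute a table $\Phi(\lambda)$, in time polynomial in the size of the graph, such that
\begin{equation}\label{eq:Phi}
 F(\pi)(w)=\Phi(\lambda)(p_\pi(w))\quad\text{whenever $\pi$ follows $\lambda$ from $w$.}
\end{equation}

\emph{Iteration.} Put $\lambda_0(p)=D$ and $\lambda_{r+1}(p)=\lambda_r(p)\cap\Phi(\lambda_r)(p)$ for all $p$. After at most $|\mathcal P||D|$ rounds, the sequence stabilizes at a table $\lambda$. Let $\pi^\star$ follow $\lambda$ from $\varepsilon$. It then follows $\lambda$ from every $w$, and~\eqref{eq:Phi} gives $\pi^\star\subseteq F(\pi^\star)$.

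Let $\pi\subseteq F(\pi)$. We prove by induction on $r$ that
\begin{equation}\label{eq:inv}
 \pi(w)\subseteq\lambda_r(p_\rho(w))\quad\text{for every $w$ and every policy $\rho\supseteq\pi$.}
\end{equation}
This is trivial for $r=0$. Assume it for $r$, and fix $w$ and $\rho\supseteq\pi$. Let $\rho'$ agree with $\rho$ outside $w\Delta^*$ and follow $\lambda_r$ from $w$. Then $p_{\rho'}(w)=p_\rho(w)$.

We claim that $\pi\subseteq\rho'$. This is clear outside $w\Delta^*$. Let $w'\in w\Delta^*$, and suppose that the inclusion holds at all proper prefixes of $w'$. The policy $\rho'\cup\pi$ contains $\pi$ and agrees with $\rho'$ at these prefixes. Applying~\eqref{eq:inv} to it gives
\[
 \pi(w')\subseteq\lambda_r(p_{\rho'\cup\pi}(w'))=\lambda_r(p_{\rho'}(w'))=\rho'(w').
\]
This proves the claim. By monotonicity and~\eqref{eq:Phi},
\[
 \pi(w)\subseteq F(\pi)(w)\subseteq F(\rho')(w)=\Phi(\lambda_r)(p_\rho(w)),
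\]
and so~\eqref{eq:inv} holds for $r+1$. For the final table and $w=\varepsilon$, the claim says that $\pi\subseteq\pi^\star$.

Finally, consider the graph of $\lambda$. Take as the initial state the vertex of $\varepsilon$ for the index $j$, keep the enabled edges, and mark the matched vertices. The result is a generator of $N_j(\pi^\star)$. The same graph shows whether $\varepsilon$ is good. The time bounds follow from the bounds on $|\mathcal P|$ and from $|D|\le|Z||\Sigma|$.
\end{proof}

The last proof uses the technique of nested counters, which goes back to~\cite{stockmeyer}.

\begin{lem}\label{lem:game}
Deciding whether the controller wins the game of Section~\ref{sec:lower} is 3EXPTIME-hard.
\end{lem}
\begin{proof}
By~\cite{CKS}, every language in 3EXPTIME is accepted by an alternating Turing machine with $2^{2^\ell}$ tape cells, where $\ell$ is polynomial in the input length. We may assume that every configuration has two successors, that all computations halt, and that halting configurations are their own successors. The input is then accepted if and only if the existential player can avoid rejecting states forever.

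The controller will write a computation. A \emph{digit} is a letter carrying a binary value, followed by $\ell$ bits that form its \emph{index}. A \emph{cell} is a letter carrying a tape symbol and possibly a state, followed by digits whose values form its \emph{address}. A \emph{configuration} is a move letter, which selects one of its two successors, followed by cells. The four kinds of letters are distinct, and numbers start with the least significant bit. In a finite play, a digit is \emph{complete} if all its bits are present, and a cell is complete if it contains the index $1^\ell$. We impose four conditions on a finite play.
\begin{itemize}
\item[(C1)] The controller's letters form a prefix of a sequence of configurations with the following properties. In each cell, the first index is all zeros, and an index is all ones exactly if it is the last. The same holds for the addresses in each configuration. The first configuration has the initial contents, padded with blanks. No rejecting state occurs. The move letter of a universal configuration equals the environment's bit in the round of that letter.
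\item[(C2)] If $x,y$ are index bits at the same offset in consecutive digits of a cell, then they differ exactly if all index bits before $x$ in its digit are ones.
\item[(C3)] If $x,y$ are complete digits with equal indices in consecutive cells of a configuration, then their values differ exactly if all digits before $x$ in its cell have value one.
\item[(C4)] If $x,y$ are complete cells in consecutive configurations, then they contain digits with equal indices and different values, or the content of $y$ is the one the machine computes from $x$, its neighbors, and the move letter of the configuration of $x$.
\end{itemize}
Suppose that all nonempty prefixes of an infinite play satisfy these conditions. By (C1) and (C2), the indices in each cell count from $0$ to $2^\ell-1$. By (C1) and (C3), the addresses in each configuration count from $0$ to $2^{2^\ell}-1$. By (C1) and (C4), the play encodes a non-rejecting computation that obeys the environment's universal choices. Conversely, every prefix of such an encoding satisfies the conditions. So the controller can maintain them if and only if the input is accepted.

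It remains to construct $\mathcal D$. Represent digits and cells by their first positions. Complete digits $x,y$ have equal indices exactly if all positions $x',y'$ with $x'-x=y'-y\in\{1,\dots,\ell\}$ carry the same letter of the controller. This is a universal statement. Each of the remaining tests in (C1)--(C4) concerns a word with a bounded number of marked positions, and is checked by a deterministic automaton of polynomial size. Thus (C1) needs no quantifier over positions, (C2) has the form $\forall^*$, (C3) has the form $\forall^*\exists^*$, and (C4) has the form $\forall^*\exists^*\forall^*$.

On nonempty words, the conjunction is equivalent to a $\forall^*\exists^*\forall^*$ sentence with a fixed number of variables. Its quantifier-free part is a fixed Boolean combination of the tests, and is checked by a product automaton of polynomial size. Encode each variable by a binary track with a single one, and let $\alpha,\beta,\gamma$ carry the three blocks of variables. The automaton $\mathcal D$ accepts if $\alpha$ is ill-formed. Otherwise it rejects if $\beta$ is ill-formed. Otherwise it accepts if $\gamma$ is ill-formed or the quantifier-free part holds. A play is then safe exactly if it satisfies (C1)--(C4).
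\end{proof}

\section{Conclusion}
For regular, conditionally decomposable specifications, we have shown that $\Supcl(K)$ is always regular and computable. The same holds for $\Sup(K)$ if $K$ is prefix-closed or there is no fork, whereas a single fork can make $\Sup(K)$ nonrecursive. Our procedure does not compose the global plant, but its summaries combine information from all subsystems, so it does not split into independent local computations.

The conclusion of~\cite{note} asks for a simple change of the coordinator event set that guarantees the observability assumption of Theorem~\ref{thm:old}. Our results give a change that makes this assumption unnecessary: add to $\Sigma_k$ the observable events of all subsystems but one. This preserves conditional decomposability and removes the fork, so Theorems~\ref{thm:exact} and~\ref{thm:main} apply in full to the new instance. We have not determined the exact complexity of computing $\Sup(K)$ for instances without a fork.

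\end{document}
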